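# A Break-Even Proof of the Optimal Purchasing Policy for Mean-Reverting Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

An item must be bought by a deadline. Its price follows a mean-reverting autoregressive process, and an early purchase incurs a holding cost. Dourban and Yedidsion showed that it is optimal to buy when the price reaches or falls below a unique finite threshold, which increases with time. We give a short proof by writing the threshold down. Every rule for postponing the purchase has a break-even price, found by solving one linear equation, and the threshold is the lowest of these prices. Its monotonicity in time and its dependence on the parameters are read from the same formula. The proof uses no concavity and no crossing probabilities. It covers every reverting rate that the model admits, including those for which consecutive prices are negatively correlated.

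## 1 Introduction

This paper concerns the timing of a single purchase under a fluctuating price. A manufacturer who needs a batch of metal on a given date can buy it today and pay for storage, or wait and risk paying more. Dourban and Yedidsion [8] studied this decision for a first order autoregressive ($AR(1)$) price. Their main result (Lemmas 1 and 3 and Corollary 1 of [8]) is that at every time before the deadline a single finite threshold separates buying from waiting, and that the thresholds increase to an explicit last value.

Existing proofs of this kind of result carry a property of the value function backward in time. Bertsekas [4, Section 4.4] treats purchasing with a deadline, for nonnegatively correlated prices and no holding cost, by showing inductively that the cost-to-go is concave and increasing. The induction in [8] carries these two properties together with a lower bound on the threshold, obtained from a truncated normal mean. A separate comparison of policies then gives monotonicity in time. The benefit function method of Oh and Özer [10] offers a shorter route, in which the property carried backward is monotonicity of the gain from waiting. In the present model that step relies on a nonnegative autoregressive coefficient, as does the proof in [8]. In all these arguments the threshold is the root of a recursively defined function, so its finiteness, its monotonicity in time and its dependence on the parameters each need further work.

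Our argument draws on two other lines of research. Christensen, Irle and Novikov [6] use the pathwise dependence of an $AR(1)$ process on its starting point to obtain threshold rules in discounted infinite horizon problems; see also [5, Section 7.5]. Writing a critical value as an extremal ratio over stopping times is the idea of the Gittins index [9], of the stopping signals of Bank and El Karoui [1] and Bank and Föllmer [2], and, in deterministic optimization, of fractional programming [7]. Bayraktar [3, Proposition 2.1], following Lindensjö, uses the same sign argument as ours to characterize a futures price.

In those stopping problems the ratio is a critical value of an external parameter, such as a retirement reward or a delivery price. Our observation is that here the current price can serve as that parameter, with the autoregressive coefficient in place of the discount factor. The ratio is then the threshold itself. Beyond the standard meaning of Bellman's equation, which the proofs above also use, the whole argument rests on one linear identity, eq. (5) below.

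Section 2 describes the model, and Section 3 contains the complete proof. Section 4 derives the dependence on the parameters. Appendix 1, which the proof does not use, revisits the auxiliary properties listed in [8].

## 2 Model

We use the model of [8]. Decisions are made at the times $t_n=n\cdot dt$ for $0\le n\le N$, and the item must be bought by time $t_N$. Buying at time $t_n$ at price $x$ costs $x+H_n$, where

$$H_n=dt\sum_{i=n}^{N-1}h_i,\qquad h_0\ge h_1\ge\dots\ge h_{N-1}.$$

The price has long run mean $\theta$, volatility $\sigma>0$ and reverting rate $K$. We write $a=1-K\cdot dt$ and assume, as in [8], that $|a|<1$.

It is convenient to count steps from the current time. Let $X_k(x)$ be the price $k$ steps after a price of $x$ is observed. Then $X_0(x)=x$ and

$$X_k(x)=\theta+a\,(X_{k-1}(x)-\theta)+\sigma\varepsilon_k,$$

where the shocks $\varepsilon_k$ are independent $N(0,dt)$ variables. Hence

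$$X_k(x)=\theta+a^k(x-\theta)+\sigma Z_k,\qquad Z_k=\sum_{j=1}^{k}a^{k-j}\varepsilon_j. \tag{1}$$

**Definition 1** *Waiting Rule*

A waiting rule is a stopping time $\tau\ge1$ of the shocks, and stands for the decision to buy $\tau$ steps from now. We denote by $\mathcal T_m$ the set of waiting rules with $\tau\le m$.

Given $x$, the next $k$ prices and the next $k$ shocks determine each other. So $\mathcal T_{N-n}$ consists of all the ways of postponing the purchase at time $t_n$ on the basis of observed prices. The point of describing them through the shocks is that $\mathcal T_m$ depends on neither the current price nor the current time.

## 3 Break-even based solution

The value function $V$ and the continuation value $V^C$ are given by Bellman's equation: $V(x,t_N)=x$, and for $n<N$,

$$V(x,t_n)=\min\{x+H_n,\;V^C(x,t_n)\},\qquad V^C(x,t_n)=E\left[V(X_1(x),t_{n+1})\right]. \tag{2}$$

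The following lemma is the textbook interpretation of eq. (2). We include its proof for completeness.

**Lemma 1** *For $n<N$,*

$$V^C(x,t_n)=\min_{\tau\in\mathcal T_{N-n}}E\left[X_\tau(x)+H_{n+\tau}\right]. \tag{3}$$

*It is optimal to buy at the first time at which the cost of buying is at most $V^C$, and at $t_N$ if there is no such time.*

**Proof.** Let $M_k=V(X_k(x),t_{n+k})$, which is integrable because eq. (2) preserves linear growth. By eq. (2), $M_k$ is a submartingale and $M_k\le X_k(x)+H_{n+k}$. Let $\tau^*\le N-n$ be the first $k\ge1$ at which equality holds. From step $1$ until $\tau^*$, the process $M_k$ is a martingale. Optional stopping gives

$$E\left[X_\tau(x)+H_{n+\tau}\right]\ge E[M_\tau]\ge E[M_1]=V^C(x,t_n),$$

with equality throughout for $\tau=\tau^*$. This proves eq. (3). The stated policy takes the cheaper of buying now and following $\tau^*$, so it is optimal. ∎

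### 3.1 Break-Even Price calculation

**Definition 2** *Break-Even Price*

The weight of a rule $\tau\in\mathcal T_{N-n}$, and its break-even price at time $t_n$, are

$$w(\tau)=1-E[a^\tau],\qquad r_n(\tau)=\theta+\frac{E\left[\sigma Z_\tau-dt\sum_{j=0}^{\tau-1}h_{n+j}\right]}{w(\tau)}. \tag{4}$$

Neither depends on $x$. Since $\tau\ge1$, we have $0<1-|a|\le w(\tau)\le2$.

By eq. (1), the expected saving from following $\tau$ instead of buying now is

$$x+H_n-E\left[X_\tau(x)+H_{n+\tau}\right]=w(\tau)\,\bigl(x-r_n(\tau)\bigr). \tag{5}$$

Thus a rule beats an immediate purchase exactly when the current price exceeds its break-even price.

### 3.2 Threshold Function

Let $G_n(x)=x+H_n-V^C(x,t_n)$ denote the gain from waiting.

**Theorem 1** *For $0\le n<N$, the lowest break-even price*

$$b(t_n)=\inf_{\tau\in\mathcal T_{N-n}}r_n(\tau) \tag{6}$$

*is finite, and the following hold.*

1. *$G_n(x)$ is negative for $x<b(t_n)$, zero for $x=b(t_n)$, and positive for $x>b(t_n)$. Hence $b(t_n)$ is the unique indifference price. It is optimal to buy at the first time $t_n$ at which the price is at most $b(t_n)$, and at $t_N$ if there is no such time.*
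2. *$b(t_0)\le b(t_1)\le\dots\le b(t_{N-1})=\theta-h_{N-1}/K$.*

**Proof.** The numerator in eq. (4) is bounded in absolute value by $\sigma\sum_{k=1}^NE|Z_k|+dt\sum_i|h_i|$, and the denominator is at least $1-|a|$. So $b(t_n)$ is finite. By eqs. (3) and (5),

$$G_n(x)=\max_{\tau\in\mathcal T_{N-n}}w(\tau)\,\bigl(x-r_n(\tau)\bigr). \tag{7}$$

If $x<b(t_n)$, every term in this maximum is negative. If $x>b(t_n)$, some term is positive. If $x=b(t_n)$, the terms are nonpositive and, as $w\le2$, come arbitrarily close to zero. With Lemma 1, this proves part 1.

For $n\le N-2$, every $\tau\in\mathcal T_{N-n-1}$ also belongs to $\mathcal T_{N-n}$, and $r_n(\tau)\le r_{n+1}(\tau)$ because $h_{n+j}\ge h_{n+1+j}$. Hence $b(t_n)\le b(t_{n+1})$. Finally, $\mathcal T_1$ contains only $\tau=1$, and $r_{N-1}(1)=\theta-h_{N-1}/K$. ∎

The proof used only that the shocks are independent, identically distributed and integrable, with mean zero. The ordering of the holding costs was used only in part 2.

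Part 1 is also what justifies locating the threshold by binary search. The multivariate normal formulas in [8, Section 3.1] serve to evaluate $V^C$ within such a search. Theorem 1 does not depend on them, and we do not rederive them.

## 4 Threshold Properties

The next two lemmas recover Lemmas 4–7 of [8] from eq. (6). The number of periods $N$ is fixed throughout.

**Lemma 2** *Adding a constant to $\theta$ adds the same constant to $b(t_n)$. Raising any of the holding costs cannot raise $b(t_n)$.*

**Proof.** By eq. (4), both statements hold for each $r_n(\tau)$, and hence for the infimum. ∎

### 4.1 Holding costs that scale with the price process

**Lemma 3** *Let $C>0$.*

1. *Replacing $(\sigma,h)$ by $(C\sigma,Ch)$ multiplies $b(t_n)-\theta$ by $C$.*
2. *Replacing $(dt,K,h)$ by $(C\,dt,\;K/C,\;h/\sqrt C)$ multiplies $b(t_n)-\theta$ by $\sqrt C$.*

**Proof.** Write $\varepsilon_k=\sqrt{dt}\,\xi_k$ with fixed standard normal variables $\xi_k$. Neither replacement changes $a$, the waiting rules or their weights. The first multiplies the numerator in eq. (4) by $C$, and the second multiplies it by $\sqrt C$. ∎

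## 5 Conclusion

Under mean reversion, a rise in the current price raises the cost of buying now by more than it raises the expected cost of any fixed waiting rule. Each rule therefore has one break-even price, and buying is optimal exactly when the current price exceeds none of them. At an earlier time there are more rules to choose from, and each saves at least as much holding cost, so the threshold cannot be higher. These two observations give the optimal policy on the whole range $|1-K\cdot dt|<1$.

## Appendix 1: The auxiliary properties in [8]

Lemma 1 of [8] also lists three properties as steps toward the threshold. We did not need them. Here we derive them from Theorem 1, with the qualifications they require, and show that for normal shocks the threshold increases strictly.

Set $G_N=0$ and $b(t_N)=\infty$. Since $V(y,t_{n+1})=y+H_{n+1}-G_{n+1}(y)^+$, eq. (2) gives

$$G_n(x)=K\,dt\,(x-\theta)+dt\,h_n+E\left[G_{n+1}(X_1(x))^+\right]. \tag{8}$$

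**Property 1.** *We have $b(t_0)<\dots<b(t_{N-1})$. Consequently $G_n(x)>0$ for $x\ge\theta-h_{N-1}/K$, except at the endpoint when $n=N-1$, where the gain is zero.*

**Proof.** Let $\Delta_n=G_n^+-G_{n+1}^+$. The function $\Delta_{N-1}$ is nonnegative, and positive for large arguments. Suppose that this holds for $\Delta_{n+1}$. As $X_1(x)$ is unbounded above, eq. (8) gives

$$G_n(x)-G_{n+1}(x)\ge E\left[\Delta_{n+1}(X_1(x))\right]>0\quad\text{for all }x,$$

so it holds for $\Delta_n$ too. Taking $x=b(t_{n+1})$ gives $G_n(b(t_{n+1}))>0$, that is, $b(t_n)<b(t_{n+1})$. ∎

**Property 2.** *$G_n(x)<0$ whenever*

$$ax\le b(t_{n+1})-\theta K\,dt\qquad\text{and}\qquad x\le\theta-\frac{\sigma\sqrt{dt}+dt\,h_n}{K\,dt}.$$

*For $a>0$, these conditions are exactly the condition $x\le x^L(t_n)$ of [8].*

**Proof.** By the second condition, the first two terms in eq. (8) sum to at most $-\sigma\sqrt{dt}$. The last term vanishes if $n=N-1$. Otherwise eq. (7) gives $G_{n+1}(y)^+\le2(y-b(t_{n+1}))^+$, and the first condition gives $X_1(x)-b(t_{n+1})\le\sigma\varepsilon_1$. The last term is then at most $2\sigma E[\varepsilon_1^+]=\sigma\sqrt{2\,dt/\pi}<\sigma\sqrt{dt}$. ∎

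**Property 3.** *$V^C(x,t_n)$ is concave in $x$. It is strictly increasing if $a>0$, and constant if $a=0$.*

**Proof.** By eqs. (1) and (3), it is a minimum of affine functions with slopes $E[a^\tau]$. These slopes are at least $a^N$ if $a>0$, and vanish if $a=0$. ∎

The restrictions on $a$ cannot be dropped. For $a<0$, the function $V^C(x,t_{N-1})=\theta+a(x-\theta)$ is decreasing. The bound $x^L$ of [8] involves division by $a$, so it is undefined at $a=0$, and it can fail for $a<0$, as follows.

Take $a<0$, $\theta=0$, $h=0$ and $N\ge2$. Then $b(t_1)\le0$, so

$$x^L(t_0)=\min\left\{\frac{b(t_1)}{a},\;-\frac{\sigma\sqrt{dt}}{K\,dt}\right\}=-\frac{\sigma\sqrt{dt}}{K\,dt},$$

which does not depend on $N$. Fix $L>0$, and let $A_N$ be the event that $Z_k>-L$ for all $k\le N$. Let $\tau=N$ on $A_N$, and otherwise let $\tau$ be the first $k$ with $Z_k\le-L$. On $A_N$ we have $\varepsilon_k=Z_k+|a|Z_{k-1}>-2L$ for $1\le k\le N$, so $\Pr(A_N)\to0$. Since $E[Z_N^2]\le dt/(1-a^2)$,

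$$E[Z_\tau]\le-L\,\bigl(1-\Pr(A_N)\bigr)+\sqrt{E[Z_N^2]\,\Pr(A_N)}\;\longrightarrow\;-L.$$

As $0<w(\tau)\le2$, eq. (6) gives $\limsup_{N\to\infty}b(t_0)\le-\sigma L/2$. Since $L$ is arbitrary, $b(t_0)<x^L(t_0)$ for large $N$. Theorem 1 holds in all these cases.
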